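# The joint law of Dyson Brownian motion at arbitrary β, before and after its outliers are caught

Claude

*Autonomous unpublished manuscript*

**Abstract.** We run Dyson Brownian motion at any $\beta>0$ from a deterministic bounded spectrum whose empirical measure converges. There is an explicit time $t^*$ by which the bulk has overtaken every part of the initial spectrum. For a single outlier it is the time of the Baik–Ben Arous–Péché transition. At every fixed $t>t^*$, except the instants at which a gap closes, we prove that the joint law of all $N$ eigenvalues approaches an explicit log-gas in total variation. Within each interval of the spectrum its pair interaction is $|\lambda-\lambda'|^{\beta/2}|\varphi(\lambda)-\varphi(\lambda')|^{\beta/2}$, where $\varphi$ comes from a conformal map. Finitely many distinct outliers that have not yet been caught can be added.

## I. Introduction

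Mateus, Téllez and van Wijland [1] recently described the Baik–Ben Arous–Péché (BBP) transition [2] as a race in which an expanding bulk overtakes an outlier. All their exact results come from one formula: at $\beta=2$ the joint density is a product of two determinants, whatever the initial spectrum [3]. For $\beta\ne2$ they turn to a law of large numbers and to simulations. They single out other values of $\beta$ and other initial conditions as directions to pursue.

The obstacle is the Harish-Chandra–Itzykson–Zuber (HCIZ) integral, which has no comparable closed form at $\beta\neq2$. For two matrices of full rank, its logarithm is known at the leading order $N^2$ [4], and to higher orders at small coupling in the unitary case [5]. Precise asymptotics are available when one matrix has rank one [6]. There is also a detailed theory of the local statistics of the dynamics [7,8] and of its global Gaussian fluctuations [9,10]. To our knowledge, none of this identifies the law of the whole spectrum for a general initial condition.

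Here we identify that law up to $o(1)$ in total variation, for every $\beta>0$, at fixed noncritical times by which all but finitely many distinct outliers have been caught. The answer is a $\beta$-version of a biorthogonal ensemble [11]. The closest precedents for the method are the time-dependent reference ensembles of [7] and the transport of $\beta$-ensembles in [12]. The main new step shows that two configurations with the same macroscopic fluctuations become indistinguishable after a short time. What is left is a computation with two Gaussian fields.

Section II states the results. Section III studies the fluctuation field. Section IV solves the dynamics once all outliers have been caught, and Sec. V adds those that are still ahead. Two technical lemmas are proved in the appendices.

## II. Dyson Brownian motion and its joint law

Fix $\beta>0$ and consider

$$
d\lambda_i=\frac1N\sum_{j\ne i}\frac{dt}{\lambda_i-\lambda_j}+\sqrt{\frac{2}{\beta N}}\,dB_i,\qquad \lambda(0)=a. \tag{1}
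$$

For every ordered $a$ there is a unique ordered strong solution, and each term of the drift is integrable in time [13]. The transition kernel $P_t(a,\cdot)$ is reversible with respect to $|\Delta(\lambda)|^\beta d\lambda$, where $\Delta$ is the Vandermonde determinant. The law $P_1(0,\cdot)$ is the Gaussian $\beta$-ensemble, with density proportional to $|\Delta|^\beta e^{-\beta N\sum\lambda_i^2/4}$ [14].

**Standing assumption.** All $a_i$ lie in a fixed compact set $K\subset\mathbb R$, and $\mu_N=N^{-1}\sum\delta_{a_i}$ converges weakly to a measure $\mu$.

For $w\in\mathbb C$ set

$$
m(w)=\int\frac{\mu(dx)}{w-x},\quad D(w)=\int\frac{\mu(dx)}{|w-x|^2},\quad \Phi_t(w)=w+t\,m(w),\quad \Omega_t=\{D>1/t\}.
$$

Let $\rho_t$ be the free convolution of $\mu$ with the semicircle law of variance $t$, and let $\mathbb H$ be the upper half-plane. Biane [15] proved that $\Phi_t$ maps $\mathbb H\setminus\overline{\Omega_t}$ conformally onto $\mathbb H$ and extends to a homeomorphism of the closures. If $\omega_t$ is its inverse, then $\rho_t$ has Cauchy transform $m\circ\omega_t$ and density $\operatorname{Im}\omega_t(x)/\pi t$. A subscript $N$ denotes the same objects built from $\mu_N$. We drop the time index when no confusion can arise.

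The open sets $\Omega_t$ increase with $t$. They contain $K$ exactly when

$$
t>t^*:=\max_{x\in K}\frac1{D(x)} .
$$

Note that $t^*\le(\operatorname{diam}K)^2$. Call $t$ **regular** if $t>t^*$ and $D'(x)\neq0$ at every real $x$ with $D(x)=1/t$. The excluded times are those at which a gap closes. Only finitely many of them exceed any given $t_0>t^*$, because $D$ is strictly convex on each gap of $K$ and only finitely many gaps meet $\{D\le 1/t_0\}$.

At a regular time, $\Omega_t$ is a finite union of Jordan domains $\Omega_\alpha$, each symmetric about $\mathbb R$. The support $I$ of $\rho$ is the union of the disjoint intervals $I_\alpha=\Phi(\partial\Omega_\alpha)$. Let $N_\alpha$ be the number of $a_i$ in $\Omega_\alpha$. Let $f$ map each $\Omega_\alpha$ conformally onto the unit disc, with $f$ real and increasing on $\Omega_\alpha\cap\mathbb R$. Define

$$
\varphi(x)=f(\omega(x))+\frac1{f(\omega(x))},\qquad r(x)=\frac{\rho(x)}{\sqrt{4-\varphi(x)^2}},\qquad x\in I.
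$$

Thus $\varphi$ maps each $I_\alpha$ increasingly onto $[-2,2]$. **By convention, $|\varphi(x)-\varphi(x')|=1$ when $x$ and $x'$ belong to different intervals.** On the support of $\rho_N$ put

$$
V_N(x)=\int\log\big(|x-x'|\,|\varphi(x)-\varphi(x')|\big)\,\rho_N(x')\,dx' .
$$

By Appendix A, $\varphi$, $r$ and $V_N$ continue analytically to a fixed neighborhood of $I$. We always use these continuations. Let

$$
q_N(\lambda)=\prod_{i<j}|\lambda_i-\lambda_j|^{\beta/2}\,|\varphi(\lambda_i)-\varphi(\lambda_j)|^{\beta/2}\;\prod_i \varphi'(\lambda_i)^{1/2}\,r(\lambda_i)^{1-\beta/2}\,e^{-\beta NV_N(\lambda_i)/2}. \tag{2}
$$

**Theorem 1.** *Let $\beta>0$, let the standing assumption hold, and let $t$ be regular. Let $J=\bigcup J_\alpha$, where the $J_\alpha$ are sufficiently small fixed closed intervals containing $I_\alpha$ in their interiors. Let $Q_N$ be the probability measure with density proportional to $q_N$ on ordered configurations having $N_\alpha$ points in each $J_\alpha$. Then*

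$$
\|P_t(a,\cdot)-Q_N\|_{\rm TV}\to0\qquad(N\to\infty).
$$

Let $y_N$ be the increasing map that sends the normalized restriction of $\rho_N$ to its $\alpha$-th interval onto the semicircle law $\sigma$ on $[-2,2]$. It too continues analytically to $J_\alpha$. Let $\mathbb G_N$ be the product of independent Gaussian $\beta$-ensembles of sizes $N_\alpha$.

**Corollary 2.** *Under the same assumptions, $\mathbb G_N$ and the law of $(y_N(\lambda_i(t)))_i$ are mutually contiguous. That is, a sequence of events has probability tending to one under either law if and only if it does under the other.*

**Theorem 3.** *Under the same assumptions, fix distinct real points $c_1,\dots,c_k\notin\overline{\Omega_t}$. Add to the system (1) particles $\zeta_1,\dots,\zeta_k$ started at these points, keeping the coefficients $1/N$ and $\sqrt{2/\beta N}$. Put $z_j=c_j+t\,m_N(c_j)$. Up to $o(1)$ in total variation, $\lambda(t),\zeta_1(t),\dots,\zeta_k(t)$ are independent, with the following laws:*

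- *$\zeta_j(t)$ is Gaussian with mean $z_j$ and variance $2t(1-tD(c_j))/\beta N$.*
- *$\lambda(t)$ has density proportional to $\prod_{i,j}|z_j-\lambda_i|^{\beta/2}$ with respect to $Q_N$.*

For $\beta=1,2,4$, the density of $P_t(a,\cdot)$ is $|\Delta|^\beta e^{-\beta N\sum\lambda_i^2/4t}$ times an HCIZ integral. Theorem 1 therefore says that, outside a set of $\lambda$ of vanishing $P_t(a,\cdot)$-probability,

$$
\int e^{\frac{\beta N}{2t}\operatorname{Tr}(aU\lambda U^*)}dU=(1+o(1))\,C_N\,\frac{q_N(\lambda)}{|\Delta(\lambda)|^\beta}\,e^{\beta N\sum\lambda_i^2/4t},
$$

with $C_N$ independent of $\lambda$.

In the setting of [1], $\mu=\delta_0$, the set $\Omega_t$ is a disc, and $\varphi$ is linear. Write $\lambda^*=\lambda_0+t/\lambda_0$.

- For $t<\lambda_0^2$, Theorem 3 gives the Brownian bridge variance of [1]. The bulk is a Gaussian ensemble weighted by $\prod|\lambda^*-\lambda_i|^{\beta/2}$.
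- For $t>\lambda_0^2$, take $K=\{0,\lambda_0\}$ in Theorem 1 and expand $V_N$ to order $1/N$. The weight becomes $\prod|\lambda^*-\lambda_i|^{-\beta/2}$, in agreement with [6].

As a full-rank example, let $\mu$ be uniform on $K=[-1,1]$. Then $t^*=0$ and $\varphi$ is a Möbius function of $e^{2x/t}$. Up to one-body factors, the interaction is $|(\lambda-\lambda')\sinh((\lambda-\lambda')/t)|^{\beta/2}$. This is exact at $\beta=2$ for an equispaced source [16].

## III. Asymptotic analysis of the fluctuation field

To a configuration $x$ at time $s\le t$ we associate the field

$$
L_s=\sum_i\delta_{x_i}-N\rho_{N,s}.
$$

Fix a large $R$, and let $\|\cdot\|$ be the norm of $H^{-10}(-R,R)$. Test functions are tacitly multiplied by a smooth cutoff equal to one where the particles and $\rho_{N,s}$ live. Put $c_\beta=1/\beta-1/2$.

### A. A priori bounds

We follow characteristics, as in [10]. Let $\hat m_\tau(z)=N^{-1}\sum(z-\lambda_i(\tau))^{-1}$. For $z\in\mathbb H$ put

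$$
w=\omega_{N,s}(z),\qquad z_\tau=w+\tau m_N(w),\qquad e_\tau=\hat m_\tau(z_\tau)-m_N(w).
$$

Then $e_0=0$ and $Ne_\tau=L_\tau\big((z_\tau-\cdot)^{-1}\big)$. Itô's formula gives

$$
de_\tau=-e_\tau\hat m_\tau'(z_\tau)\,d\tau+\frac{c_\beta}N\hat m_\tau''(z_\tau)\,d\tau+\sqrt{\frac2{\beta N^3}}\sum_i\frac{dB_i}{(z_\tau-\lambda_i)^2}, \tag{3}
$$

$$
L_s(\log(z-\cdot))=\int_0^s\Big(c_\beta\hat m'_\tau(z_\tau)-\frac N2e_\tau^2\Big)d\tau+\mathcal M_s(w), \tag{4}
$$

where

$$
\mathcal M_s(w)=-\sqrt{\frac2{\beta N}}\sum_i\int_0^s\frac{dB_i}{z_\tau-\lambda_i}.
$$

**Lemma 4.** *Every moment of $\|L_s\|_{H^{-9}}$ is bounded uniformly in $N$ and $s\le t$. In particular, $L_s$ is tight for $\|\cdot\|$.*

*Proof.* Let $\eta=\operatorname{Im}z\le1$ and $\kappa=-\operatorname{Im}m_N(w)\le1/\eta$. Then $\operatorname{Im}z_\tau=\eta+(s-\tau)\kappa$. Let $\Xi$ be the supremum over $[0,s]$ of the modulus of the integral of the last two terms of (3). By the Burkholder inequality, $\|\Xi\|_{L^p}\le C_p/(N\eta^3)$.

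As long as $|e_\tau|\le\eta$, we have

$$
|\hat m'_\tau(z_\tau)|\le\frac{|\operatorname{Im}\hat m_\tau(z_\tau)|}{\operatorname{Im}z_\tau}\le\frac{\kappa}{\operatorname{Im}z_\tau}+1 .
$$

The time integral of this bound is at most $\log(1+s\eta^{-2})+s$. Gronwall's lemma gives $|e_\tau|\le C\Xi\eta^{-2}$. If $C\Xi\eta^{-2}<\eta$, this holds up to time $s$. Otherwise $|e_\tau|\le2/\eta\le2C\Xi\eta^{-4}$. Hence

$$
\big\|\sup_{\tau\le s}N|e_\tau|\big\|_{L^p}\le C_p\eta^{-7}.
$$

The Helffer–Sjöstrand formula gives

$$
|L(g)|\le C\|g\|_{C^8}\int_{-R}^R\int_0^1\eta^7\,\big|L\big((x+i\eta-\cdot)^{-1}\big)\big|\,d\eta\,dx. \tag{5}
$$

Since $H^9\subset C^8$, the lemma follows. ∎

Let $\Pi(z)=\prod(z-a_j)$ and $\Pi_\tau=e^{-\tau\partial_z^2/2N}\Pi$. The zeros $x_i(\tau)$ of $\Pi_\tau$ are real and solve (1) without noise.

**Lemma 5.**

*(a) Outside an event of probability at most $CNe^{-N^{1/6}}$, we have $|\lambda_i(\tau)-x_i(\tau)|\le N^{-1/3}$ for all $i$ and all $\tau\le t$.*

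*(b) Let $w\in\mathbb R$ satisfy $\operatorname{dist}(w,K)\ge c$ and $1-sD_N(w)\ge cN^{-1/4}$. For large $N$, no $x_i(\tau)$ meets the line $w+\tau m_N(w)$ for $\tau\le s$.*

*(c) Let $s$ be regular and $N$ large. Outside the event in (a), exactly $N_\alpha$ particles lie within $2N^{-1/3}$ of the $\alpha$-th interval of $\operatorname{supp}\rho_{N,s}$, for each $\alpha$.*

*Proof.* (a) By continuity in $a$, we may assume that the $a_i$ are distinct. The drift of $d_i=\lambda_i-x_i$ is $-\sum_jc_{ij}(d_i-d_j)$, where

$$
c_{ij}=c_{ji}=\big[N(\lambda_i-\lambda_j)(x_i-x_j)\big]^{-1}\ge0.
$$

Therefore $e^{-\tau/\beta}\sum_i\cosh(\sqrt N d_i)$ is a positive supermartingale started at $N$. The maximal inequality proves (a).

(b) Let $u=\sqrt{\tau/N}\,Z$ with $Z$ standard normal, so that $\Pi_\tau(z)=\mathbb E\,\Pi(z+iu)$. Put $u_j=u/(w-a_j)$. Shifting the contour gives

$$
\Pi_\tau(w+\tau m_N(w))=\Pi(w)\,e^{N\tau m_N(w)^2/2}\;\mathbb E\prod_j(1+iu_j)e^{-iu_j}.
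$$

Each factor has modulus at most $e^{u_j^2/2}$, and differs from $e^{u_j^2/2}$ by at most $C|u_j|^3e^{u_j^2/2}$. With $\kappa=1-\tau D_N(w)$, the expectation is thus $\kappa^{-1/2}+O(N^{-1/2}\kappa^{-2})$. This is nonzero for large $N$.

(c) Apply (b) at distance $N^{-1/4}$ outside each real boundary point of $\Omega_{N,s}$. Since $\Phi'_{N,s}$ vanishes at these boundary points, the lines end within $O(N^{-1/2})$ of the edges of the support. Now use (a). ∎

### B. The Gaussian limit

The following central limit theorem is essentially known [9]. We prove it because we need a coupled version. Write $\mathcal G(w,w')=\log\big(|w-\bar w'|/|w-w'|\big)$.

**Lemma 6.** *At a regular time $s$, $L_s$ converges in law to a Gaussian measure $\mathcal N_s$. The limit field is supported on $I$ and has zero mass on each $I_\alpha$. Its mean $\bar L$ and covariance are given by*

$$
\bar L(\log(z-\cdot))=c_\beta\log\Phi'(\omega(z)),\qquad
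\operatorname{Cov}(L(g),L(\tilde g))=\frac1{\beta\pi^2}\iint_{I^2} g'(x)\tilde g'(x')\,\mathcal G(\omega(x),\omega(x'))\,dx\,dx'. \tag{6}
$$

*Let $b$ be another initial condition with the same $K$ and $\mu$, driven by the same noise. Let $L^b_s$ be its field, centered by its own free convolution. Then $\|L^b_s-L_s\|\to0$ in probability.*

*Proof.* By Lemma 4, the integral in (4) tends to

$$
c_\beta\int_0^s\frac{m'(w)\,d\tau}{1+\tau m'(w)}=c_\beta\log\Phi_s'(w).
$$

The bracket of $\mathcal M(w)$ and $\mathcal M(w')$, with $z,z'$ in either half-plane, tends to

$$
-\frac2\beta\int_0^s\frac{m(w)-m(w')}{\Phi_\tau(w)-\Phi_\tau(w')}\,d\tau=\frac2\beta\log\frac{w-w'}{z-z'} .
$$

The martingale central limit theorem and tightness give convergence to a Gaussian field. Lemma 5 gives its support and masses.

For $z,z'\in\mathbb H$, the variables $\operatorname{Im}L(\log(z-\cdot))$ have covariance $\beta^{-1}[\mathcal G(w,w')-\mathcal G(z,z')]$. Moreover,

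$$
L(g)=\lim_{\eta\downarrow0}\frac1\pi\int g'(x)\operatorname{Im}L(\log(x+i\eta-\cdot))\,dx .
$$

Cauchy–Schwarz gives $|z-z'|\le2|w-w'|$, so (6) follows by dominated convergence.

The distance between two solutions with the same noise does not increase; see (12) below. Also $|a-b|^2=o(N)$. The difference of the two martingales in (4) therefore has vanishing bracket, and the two integrals have the same limit. Tightness now gives the last claim. ∎

### C. Where $\varphi$ comes from

Let $y=\lim_N y_{N,s}$. We use the same convention for $|y(x)-y(x')|$ as for $\varphi$. For $\psi\in\{\mathrm{id},\varphi,y\}$ define

$$
U_\psi\nu(x)=\int\log|\psi(x)-\psi(x')|\,\nu(dx'),\qquad A=-\tfrac\beta2(U_{\rm id}+U_\varphi),\qquad A_0=-\beta U_y .
$$

The operator $A_0-A$ has kernel $\beta k/2$, where

$$
k(x,x')=\log\frac{|x-x'|\,|\varphi(x)-\varphi(x')|}{|y(x)-y(x')|^2}
$$

is analytic on $J^2$. We write $\equiv$ for equality up to a constant on each interval.

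Let $\mathcal D$ consist of the measures $g(x)\,dx/\sqrt{4-y(x)^2}$ on $I$, with $g$ analytic, that have zero mass on each $I_\alpha$. In the variable $y=2\cos\vartheta$,

$$
U_y\big[\cos (n\vartheta)\,d\vartheta/\pi\big]=-\cos(n\vartheta)/n .
$$

So $A_0$ maps $\mathcal D$ bijectively onto the analytic functions on $I$ modulo $\equiv$.

**Lemma 7.** *Under $\mathcal N_s$, for $\nu\in\mathcal D$ and smooth $g$,*

$$
\operatorname{Cov}(L(A\nu),L(g))=\nu(g). \tag{7}
$$

*In the interior of $I$,*

$$
A\bar L\equiv-\frac12\Big(1-\frac\beta2\Big)\log\frac{4-\varphi^2}{\varphi'} . \tag{8}
$$

*Proof.* The function $h=f+1/f$ maps $\Omega_\alpha\cap\mathbb H$ conformally onto the lower half-plane, and $h=\varphi\circ\Phi$ on $\partial\Omega_\alpha$. Define $u$ on $\mathbb H$ by

$$
u(w)=\begin{cases}\ \ \pi^{-1}\operatorname{Im}\int_I\log(\Phi(w)-x)\,\nu(dx),&w\notin\Omega,\\[2pt] -\pi^{-1}\operatorname{Im}\int_{I_\alpha}\log(h(w)-\varphi(x))\,\nu(dx),&w\in\Omega_\alpha.\end{cases}
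$$

At $w=\omega(x)$ both expressions equal $\nu((x,\infty))$. Hence $u$ is continuous, harmonic off $\partial\Omega$, and zero on $\mathbb R$ and at infinity.

By the Cauchy–Riemann equations, its normal derivatives into the two sides of $\partial\Omega$, multiplied by arc length, are $\pi^{-1}(U_{\rm id}\nu)'dx$ and $\pi^{-1}(U_\varphi\nu)'dx$. So $-\nabla^2u$ is the measure $(2/\beta\pi)(A\nu)'(x)\,dx$ carried by $\partial\Omega$. Green's formula reads

$$
\nu((x',\infty))=\frac1{\beta\pi^2}\int_I\mathcal G(\omega(x'),\omega(x))\,(A\nu)'(x)\,dx .
$$

Multiply by $g'(x')$, integrate, and compare with (6). This proves (7).

Outside $\overline\Omega$ we have $\operatorname{Re}\Phi'\ge1-sD>0$. By (6), $\bar L$ is the finite signed measure with

$$
\bar L((x,\infty))=\frac{c_\beta}{\pi}\arg\Phi'(\omega(x)),\qquad U_{\rm id}\bar L=c_\beta\log|\Phi'\circ\omega| .
$$

On $\partial\Omega$ we have $(\varphi'\circ\Phi)\,\Phi'=f'(1-f^{-2})$ and $1-f^{-2}=\overline{1-f^2}$. Therefore

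$$
\arg\Phi'=\arg f'-\arg(1-f^2),
$$

where the arguments on the right vanish on $\Omega\cap\mathbb R$. Consider the two analytic functions

$$
\int_{I_\alpha}\log(h-\varphi(x))\,\bar L(dx)\qquad\text{and}\qquad c_\beta\log\frac{1-f^2}{f'}
$$

on $\Omega_\alpha\cap\mathbb H$. Their imaginary parts are bounded and have the same boundary values, so the functions differ by a real constant. Taking real parts on $\partial\Omega$, where $|1-f^2|^2=4-\varphi^2$, we get

$$
(U_{\rm id}+U_\varphi)\bar L\equiv c_\beta\log\frac{|\Phi'|\,|1-f^2|}{|f'|}=c_\beta\log\frac{4-\varphi^2}{\varphi'} .
$$

This is (8). ∎

We call the image of $\mathbb G_N$ under $y_{N,s}^{-1}$ the *transported ensemble*. It is defined outside an event of negligible probability. Apply Lemmas 4–7 with $a=0$ and time $1$, for which $\varphi=\mathrm{id}$, and change variables. We find that the field of the transported ensemble converges to a Gaussian law $\mathcal N^0_s$, with mean $\bar L_0$, such that

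$$
\operatorname{Cov}(L(A_0\nu),L(g))=\nu(g),\qquad A_0\bar L_0\equiv-\tfrac12\big(1-\tfrac\beta2\big)\log(4-y^2). \tag{9}
$$

Define

$$
S_s(L)=\frac\beta4\iint k\,dL\,dL+L(\ell),\qquad \ell=\frac12\Big(1-\frac\beta2\Big)\log\frac{\varphi'\,(4-y^2)}{4-\varphi^2}. \tag{10}
$$

The function $\ell$ is analytic on $J$.

**Proposition 8.** *At a regular time, $\mathcal N_s$ has density $e^{S_s}/\mathbb Ee^{S_s}$ with respect to $\mathcal N^0_s$. Moreover $\mathbb Ee^{pS_s}<\infty$ for some $p>1$.*

*Proof.* The logarithmic energy of a measure of zero mass is a multiple of the squared $\dot H^{1/2}$ seminorm of its distribution function. A bi-Lipschitz change of variable alters this seminorm by a bounded factor. So there is $c_0\in(0,1)$ with

$$
\nu(A\nu)\ge c_0\,\nu(A_0\nu) \tag{11}
$$

for all $\nu$ on $J$ with finite energy and zero mass on each $J_\alpha$.

For analytic $g$, the Lax–Milgram theorem solves $A\nu\equiv g$ in the completion of $\mathcal D$. Then $A_0\nu\equiv g+(A_0-A)\nu$ is analytic, so $\nu\in\mathcal D$. Thus $A$, like $A_0$, maps $\mathcal D$ bijectively onto the analytic functions modulo $\equiv$.

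By (9), $\mathcal N_s^0$ is the law of $\bar L_0+\sum Z_n\nu_n$. Here the $Z_n$ are independent standard normal variables and the $\nu_n$ are the $A_0$-normalized cosine modes. In these coordinates the quadratic part of $S_s$ has exponentially decaying entries. By (11) it is at most $\frac12(1-c_0)\sum Z_n^2$. Hence $\mathbb Ee^{pS_s}<\infty$ when $p\ge1$ and $p(1-c_0)<1$.

Completing the square shows that the tilted measure is Gaussian with covariance $A^{-1}$. This agrees with (7). Its mean is

$$
L_1=\bar L_0+A^{-1}\big((A_0-A)\bar L_0+\ell\big).
$$

By (8)–(10), $AL_1\equiv A_0\bar L_0+\ell\equiv A\bar L$. Fubini's theorem then gives $L_1(A\nu)=\bar L(A\nu)$ for all $\nu\in\mathcal D$. Hence $L_1=\bar L$. ∎

## IV. Solving the dynamics for arbitrary β

### A. Loss of microscopic memory

**Proposition 9.** *Let $a,b\in K^N$ both satisfy the standing assumption with limit $\mu$, and suppose that $\|\sum\delta_{a_i}-\sum\delta_{b_i}\|\to0$. Then, for every $t>t^*$,*

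$$
\|P_t(a,\cdot)-P_t(b,\cdot)\|_{\rm TV}\to0.
$$

*Proof.* We couple by a common noise and use a Nash-type inequality, two devices familiar from [17]. Let $X$ and $Y$ start from $a$ and $b$. Put $u=Y-X$ and $\Theta=N|u|^2$. Then

$$
\Theta'=-2\sum_{i<j}\frac{(u_i-u_j)^2}{(X_i-X_j)(Y_i-Y_j)}\le0 . \tag{12}
$$

Choose an interval $[t_1,t_2]\subset(t^*,t)$ of regular times. Steps 1–3 show that $\Theta(t_2)\to0$ in probability.

*Step 1: good times.* Let $m_N^a$ and $m_N^b$ be the two initial Cauchy transforms. By hypothesis, $N(m_N^b-m_N^a)\to0$ uniformly at any fixed distance from $K$. So for large $N$ the numbers $N_\alpha$ agree, and the edges of the two free convolutions differ by $o(1/N)$.

Interpolate linearly between the two initial measures. Along this path, the Cauchy transform at time $s$ has derivative $(m^b_N-m^a_N)(\omega(z))\,\omega'(z)$. The point $\omega(z)$ stays away from $K$ by Appendix A, and $|\omega'(z)|\le C/\operatorname{Im}z$ for $\operatorname{Im}z\le1$. By (5), $N\|\rho^b_{N,s}-\rho^a_{N,s}\|\to0$. With Lemma 6, this shows that $\|\sum\delta_{Y_i}-\sum\delta_{X_i}\|\to0$ in probability for each $s\in[t_1,t_2]$.

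Let $\gamma_i$ be the $(i-\frac12)/N$ quantile of $\rho^a_{N,s}$. Suppose that a configuration has field at most $N^{1/2}$ relative to this measure. Testing against smoothed step functions bounds its Kolmogorov distance by $CN^{-1/22}$. A subinterval of the support of length $l$ has mass at least $cl^{3/2}$. Together with Lemma 5(c), this gives

$$
\max_i\big(|X_i-\gamma_i|+|Y_i-\gamma_i|\big)\le CN^{-1/33} \tag{13}
$$

with probability tending to one.

Call $s$ *good* if (13) holds and $\|\sum\delta_{Y_i}-\sum\delta_{X_i}\|\le\delta_N$. Choose $\delta_N\ge1/N$ tending to zero slowly enough. By Fubini's theorem, with probability tending to one the good times fill at least half of $[t_1,t_2]$.

*Step 2: an inequality at good times.* Fix $\eta\in[N^{-1/40},1]$. Take a smooth $\psi$ with $1_{[-2,2]}\le\psi\le1_{[-3,3]}$, and set

$$
p_{ij}=\int_0^1\psi\Big(\frac{X_j+\theta u_j-X_i}\eta\Big)d\theta,\qquad n_i=\sum_jp_{ij},\qquad \bar u_i=\frac1{n_i}\sum_jp_{ij}u_j .
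$$

By (13), $n_i\ge cN\eta^{3/2}$. Also $p_{ij}\neq0$ forces $|X_i-X_j|\le6\eta$ and $|Y_i-Y_j|\le6\eta$. Jensen's inequality and (12) give

$$
N\sum_i(u_i-\bar u_i)^2\le N\sum_{i,j}\frac{p_{ij}}{n_i}(u_i-u_j)^2\le-C\eta^{1/2}\Theta' .
$$

Next, $\sum_jp_{ij}u_j=\sum_j[g(Y_j)-g(X_j)]$, where $g'=\psi((\cdot-X_i)/\eta)$. Its modulus is at most $C\eta^{-10}\delta_N$. Hence $N\sum\bar u_i^2\le C\eta^{-23}\delta_N^2$, and

$$
\Theta\le-C\eta^{1/2}\Theta'+C_1\eta^{-23}\delta_N^2 .
$$

*Step 3: decay.* Let $\hat\Theta=\Theta/(2C_1\delta_N^2)$, so that $\hat\Theta\le CN^4$. At a good time with $\hat\Theta\ge1$, choose $\eta=\max(\hat\Theta^{-1/23},N^{-1/40})$. Then

$$
-\hat\Theta'\ge c\,\hat\Theta\min\big(\hat\Theta^{1/46},N^{1/80}\big).
$$

Since $\hat\Theta$ never increases, the good times at which $\hat\Theta\ge M$ have measure at most $CM^{-1/46}+CN^{-1/80}\log N$. For a large constant $M$, this is less than $(t_2-t_1)/2$. Thus $\Theta(t_2)\le2C_1M\delta_N^2$ with probability tending to one.

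*Step 4: coalescence.* We finish with a coupling by change of measure [18]. Condition on the configurations at time $t_2$. On $[t_2,t)$, add the drift $(X-Y)/(t-\tau)$ to the equation for $Y$. By (12), $|u(\tau)|/(t-\tau)$ is nonincreasing. So $X(t)=Y(t)$, and the added drift has norm at most $|u(t_2)|/(t-t_2)$. Girsanov's theorem and Pinsker's inequality give

$$
\|P_{t-t_2}(X(t_2),\cdot)-P_{t-t_2}(Y(t_2),\cdot)\|_{\rm TV}^2\le\frac{\beta\,\Theta(t_2)}{8(t-t_2)} .
$$

The right side tends to zero in probability, which proves the proposition. ∎

### B. Transported ensembles over short times

Let $t$ be regular. Let $\Psi$ be a smooth function of finitely many linear statistics $L^y(g_l)$ of the fields $L^y$ of $\mathbb G_N$. We take the $g_l$ smooth and compactly supported, and $\Psi$ bounded with bounded derivatives.

Let $0\le\chi\le1$ be a smooth cutoff that equals one near $[-2,2]$ and is supported inside every $y_{N,s}(J_\alpha)$ for $s$ near $t$. Let $\pi_s$ be the image of $e^\Psi\prod_i\chi(y_i)\,\mathbb G_N$ under $y_{N,s}^{-1}$.

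**Proposition 10.** *For $s<t$ close to $t$,*

$$
\limsup_N\|\pi_t-\pi_sP_{t-s}\|_{\rm TV}\le C_\Psi(t-s).
$$

*Proof.* Write $y=y_{N,s}$, $\rho=\rho_{N,s}$ and $\pi_s=n_s|\Delta|^\beta dx$. The function $n_s$ extends to a smooth symmetric function with compact support. Where all cutoffs equal one,

$$
\log n_s=\frac\beta2\sum_{i,j}\Gamma(x_i,x_j)+\Big(1-\frac\beta2\Big)\sum_i\log y'(x_i)-\frac\beta4\sum_iN_{\alpha(i)}\,y(x_i)^2+\Psi+\text{const}.
$$

Here $\Gamma(x,x')=\log\big(|y(x)-y(x')|/|x-x'|\big)$, and $x_i\in J_{\alpha(i)}$.

Let $v$ be the analytic continuation of $\mathrm{p.v.}\!\int\rho(x')\,dx'/(x-x')$ from the support of $\rho$. On that support,

$$
\partial_sy+vy'=0,\qquad v+\int\partial_1\Gamma(\cdot,x')\rho(x')\,dx'=\frac{N_\alpha}{2N}\,yy' . \tag{14}
$$

The first identity follows from $\partial_s\rho+(v\rho)'=0$. The second follows from $\mathrm{p.v.}\!\int\sigma(dy')/(y-y')=y/2$. Both extend to $J$ by analyticity.

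The first identity says that $\pi_s$ is transported by the velocities $v(x_i)$. The generator of (1) is $\mathcal L=(\beta N)^{-1}|\Delta|^{-\beta}\operatorname{div}(|\Delta|^\beta\nabla)$. Put $E_i=v(x_i)+(\beta N)^{-1}\partial_i\log n_s$. Then

$$
\frac{(\mathcal L-\partial_s)n_s}{n_s}=\operatorname{div}E+\beta N\sum_iE_i^2+\beta\Big[\sum_{i<j}\frac{E_i-E_j}{x_i-x_j}-N\sum_iE_i\,v(x_i)\Big]. \tag{15}
$$

The second identity in (14) gives $E_i=\xi(x_i)/N$, where

$$
\xi(x)=L\big(\partial_1\Gamma(x,\cdot)\big)+c_\beta\frac{y''(x)}{y'(x)}+\frac1\beta\sum_l\partial_l\Psi\;(g_l\circ y)'(x).
$$

Every $C^j(J)$ norm of $\xi$ is $O(1+\|L\|)$. Its derivative with respect to any one particle, through $L$ and $\Psi$, is $O(1)$. So the first two terms of (15) are $O((1+\|L\|)^2)$.

In the bracket, substitute $\sum\delta_{x_i}=N\rho+L$. The term of order $N$ is

$$
N\Big[\frac12\iint\frac{\xi(x)-\xi(x')}{x-x'}\rho(x)\rho(x')\,dx\,dx'-\int\xi v\rho\Big]=0 .
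$$

The remainder is $O((1+\|L\|)^3)$.

Where some cutoff differs from one, $|(\mathcal L-\partial_s)n_s|$ is at most $N^C$ times the density without cutoffs. By Lemma 5 this region contributes $o(1)$. By Lemma 4 we conclude that $(\mathcal L-\partial_s)n_s$ is bounded in $L^1(|\Delta|^\beta dx)$, uniformly in $N$ and in $s$ near $t$.

Itô's formula gives

$$
P_{t-s}n_s-n_t=\int_s^tP_{t-\tau}(\mathcal L-\partial_\tau)n_\tau\,d\tau .
$$

By reversibility, $P_{t-s}n_s$ is the density of $\pi_sP_{t-s}$, and each $P_{t-\tau}$ is a contraction of $L^1(|\Delta|^\beta dx)$. This proves the claim. ∎

### C. Proof of Theorem 1 and Corollary 2

Let $\mathcal N^y$ be the limit law of $L^y$ under $\mathbb G_N$, and let $\mathbf E$ denote its expectation. Let $F_s$ be the density in Proposition 8, expressed in the $y$ variables.

By Appendix A, in these variables $|S_s-S_t|\le o(1)(1+\|L\|^2)$ as $s\to t$. Since $e^{S_t}\in L^p$ for some $p>1$, Hölder's inequality and Fernique's theorem give

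$$
\mathbf E|F_s-F_t|\to0\qquad(s\to t). \tag{16}
$$

Fix $\Psi$ as above with $\mathbf Ee^\Psi=1$. The mass of $\pi_s$ then tends to one, and we normalize it. Such functions $e^\Psi$ are dense in $L^1(\mathcal N^y)$ among probability densities.

*Comparison of $\pi_t$ with the dynamics.* Fix $s<t$ close to $t$. In the $y$ variables, the fields under $\pi_s$ and under $P_s(a,\cdot)$ converge to $e^\Psi\mathcal N^y$ and $F_s\mathcal N^y$. Couple these two limits maximally and apply Skorokhod's representation theorem. We obtain configurations $X_N\sim\pi_s$ and $Y_N\sim P_s(a,\cdot)$ whose fields converge almost surely. The limits coincide outside an event of probability $\frac12\mathbf E|e^\Psi-F_s|$.

The function $x\mapsto\int\rho_s(x')(x-x')^{-2}dx'$ is lower semicontinuous and is infinite on $\operatorname{supp}\rho_s$. It therefore exceeds $1/(t-s)$ on a compact neighborhood $K'$ of that support. By Lemma 5, both configurations lie in $(K')^N$ with probability tending to one.

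On the event where the limits coincide, apply Proposition 9 with $(K,\mu,t)$ replaced by $(K',\rho_s,t-s)$. Dominated convergence gives

$$
\limsup_N\|\pi_sP_{t-s}-P_t(a,\cdot)\|_{\rm TV}\le\tfrac12\mathbf E|e^\Psi-F_s| .
$$

Now use Proposition 10, let $s\uparrow t$, and use (16):

$$
\limsup_N\|\pi_t-P_t(a,\cdot)\|_{\rm TV}\le\tfrac12\mathbf E|e^\Psi-F_t| . \tag{17}
$$

*Comparison of $\pi_t$ with $Q_N$.* The transported ensemble has density proportional to

$$
\prod_{i<j}|y_N(x_i)-y_N(x_j)|^\beta\prod_iy_N'(x_i)\,e^{-\beta N_{\alpha(i)}y_N(x_i)^2/4}.
$$

Let $k_N$ be $k$ with $y$ replaced by $y_N$. Then $k_N(x,x)=\log(\varphi'/y_N'^2)$ and

$$
\int k_N(x,x')\rho_N(x')\,dx'=V_N(x)-\frac{N_\alpha}{N}\Big(\frac{y_N(x)^2}2-1\Big). \tag{18}
$$

Divide (2) by the transported density and substitute $\sum\delta_{x_i}=N\rho_N+L$. By (18), the terms of order $N$ cancel. The ratio is a constant times $e^{S_N(L)}$, where

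$$
S_N(L)=\frac\beta4\iint k_N\,dL\,dL+\Big(1-\frac\beta2\Big)L\Big(\log\frac{r\sqrt{\varphi'}}{y_N'}\Big).
$$

Since $y_N'=2\pi(N/N_\alpha)\rho_N/\sqrt{4-y_N^2}$, we have $S_N\to S_t$ uniformly on bounded sets of fields.

By Appendix B, $e^{S_N}$ is uniformly integrable. Hence $\|\pi_t-Q_N\|_{\rm TV}\to\frac12\mathbf E|e^\Psi-F_t|$. Combine this with (17) and let $e^\Psi\to F_t$ in $L^1$. This proves Theorem 1.

The density of $Q_N$ with respect to the transported ensemble is uniformly integrable and converges in law to $F_t>0$. This proves Corollary 2. ∎

## V. Outliers that have not been caught

We now prove Theorem 3. Put $z_j(\tau)=c_j+\tau m_N(c_j)$. Define a reference law $\mathbb P^0$ as follows. The vector $\lambda$ solves (1) on its own, and $\zeta_j=z_j+\delta_j$, where the $\delta_j$ are independent of each other and of $\lambda$, and

$$
d\delta_j=-\frac{D_N(c_j)}{1-\tau D_N(c_j)}\,\delta_j\,d\tau+\sqrt{\frac2{\beta N}}\,d\tilde B_j,\qquad\delta_j(0)=0 .
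$$

The coefficient of $\delta_j$ is the derivative at $z_j(\tau)$ of the Cauchy transform of $\rho_{N,\tau}$. The variance of $\delta_j(t)$ is $2t(1-tD_N(c_j))/\beta N$, which is asymptotic to the variance in the theorem.

For $\tau\le t$, the map $\Phi_\tau$ is injective outside $\Omega_t$, and $\Phi_\tau'\ge1-tD>0$ near each $c_j$. Apply Lemma 5(a,b) to all $w$ near the $c_j$. With $\mathbb P^0$-probability tending to one, each $\zeta_j$ stays a fixed distance away from all other particles and from $\operatorname{supp}\rho_{N,\tau}$. Stop the processes if this fails.

Before stopping, the true drift minus the reference drift equals

$$
\frac1N\sum_j\frac1{\lambda_i-\zeta_j}\quad\text{for }\lambda_i,\qquad O\Big(\frac{1+\|L_\tau\|}N+\delta_j^2\Big)\quad\text{for }\zeta_j .
$$

By Lemma 4, the second difference contributes $o(1)$ to the logarithm of the Girsanov density. In the first we may replace $\zeta_j$ by $z_j(\tau)$, again at a cost $o(1)$. The logarithm of the density is therefore

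$$
M-\tfrac12\langle M\rangle+o(1),\qquad M=\frac\beta2\sum_j\mathcal M_t(c_j),
$$

in probability. As in Lemma 6, $\langle M\rangle$ tends to a constant. The density thus converges in law to a lognormal variable of mean one. It is therefore uniformly integrable, and stopping is negligible under the true law as well.

Equation (4) holds along the real lines $z_j(\tau)$, with $\log|\cdot|$ in place of $\log$ and with $e_\tau=O(\|L_\tau\|/N)$. It shows that the density equals

$$
C_N\prod_{i,j}|z_j-\lambda_i(t)|^{\beta/2}+o(1)
$$

in probability, with $C_N$ deterministic. The main term is $\exp(L(g_N)+O(1))$, with $g_N$ uniformly smooth on $J$. By Appendix B it is uniformly integrable under $Q_N$. Truncate it at a large level, apply Theorem 1, and remove the truncation. This proves Theorem 3. ∎

## VI. Conclusion

At regular times, the structure of the $\beta=2$ solution survives asymptotically for every $\beta$. The density contains one Vandermonde determinant in $\lambda$ and one in $\varphi(\lambda)$, each raised to the power $\beta/2$. Lemma 7 explains why there are two. The fluctuations are the values of a Gaussian free field on $\partial\Omega_t$, and their energy has one contribution from each side of that curve.

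We have not obtained a rate of convergence. We have also excluded the instants at which an outlier is absorbed or a gap closes. At those instants the Gaussian description degenerates, and the form of the joint law remains open.

## Appendix A: Lemma on analyticity

**Lemma.** *Let $t$ be regular. For $s$ near $t$, $N$ large and $J$ small enough, the following hold.*

1. *A fixed neighborhood of $K$ lies in $\Omega_s$, for every measure on $K$ close enough to $\mu$.*
2. *The measure $\rho_{N,s}$ has one interval of support in each $J_\alpha$, of mass $N_\alpha/N\ge c$. Its density is positive inside and has nondegenerate square-root edges.*
3. *The functions $v_{N,s}$ and $y_{N,s}$ are analytic in $(s,x)$ on a fixed complex neighborhood of $\{t\}\times J$. They converge there as $N\to\infty$, and $y'>0$ on $J$.*
4. *The functions $\varphi$, $r$ and $V_N$ are analytic near $J$, with $\varphi'>0$ and $r>0$. The function $\varphi$ depends continuously on $s$.*

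*Proof.* The function $D$ is jointly lower semicontinuous in the point and the measure. This gives item 1. Away from $K$, $m$ is analytic and $D$ is real analytic, and both depend continuously on the measure.

The function $D$ decreases strictly with $|\operatorname{Im}w|$. Together with regularity, this shows that $\nabla D\ne0$ on $\{D=1/t\}$. So $\Omega_t$ is a finite union of symmetric Jordan domains with disjoint analytic boundaries, and these boundaries are stable under small changes of $s$ and of the measure. Each component has positive $\mu$-mass, because $D$ is subharmonic off $\operatorname{supp}\mu$. Around a component, $\oint m_N\Phi_N'\,dw=\oint m_N\,dw$. This gives the masses $N_\alpha/N$.

On $\partial\Omega$ the function $\Phi$ is real, and

$$
\operatorname{Re}\Phi'(w)=2s(\operatorname{Im}w)^2\int\frac{\mu(dx)}{|w-x|^4}.
$$

At real boundary points, $\Phi'=0$ and $\Phi''=-sD'\neq0$. So the solutions $\omega$ and $\bar\omega$ of $\Phi(w)=x$ are simple inside $I$ and merge like square roots at the edges.

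By the implicit function theorem and Weierstrass preparation, $\omega+\bar\omega$ and $(\omega-\bar\omega)^2$ continue analytically in $(s,x)$, and depend continuously on the measure. The same is then true of

$$
v=\frac{x-\operatorname{Re}\omega}{s},\qquad \rho^2=-\frac{(\omega-\bar\omega)^2}{(2\pi s)^2}.
$$

Near an edge, each of the two distribution functions that define $y$ is the distance to the edge to the power $3/2$, times a nonvanishing analytic function. Raising both to the power $2/3$ completes the proof of items 2 and 3.

The Riemann map $f$ depends continuously on $s$ by Radó's theorem. By reflection it extends across $\partial\Omega$, with $f'\ne0$. The function $x(\theta)=\Phi(f^{-1}(e^{i\theta}))$ is even and analytic, with $x'\neq0$ on $(0,\pi)$ and $x''\ne0$ at $0$ and $\pi$. It is therefore an analytic function of $\varphi=2\cos\theta$ with nonzero derivative on $[-2,2]$. Likewise,

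$$
r=\frac{\operatorname{Im}f^{-1}(e^{i\theta})}{2\pi s\sin\theta}
$$

is even, analytic and positive. Finally, (18) holds on the support of $\rho_N$ and provides the continuation of $V_N$. ∎

## Appendix B: Lemma on exponential moments

**Lemma.** *There is $p>1$ such that, for every $C'$,*

$$
\limsup_N\mathbb E\big[e^{pS_N(L)+C'\|L\|};\ \text{all }x_i\in J\big]<\infty
$$

*under the transported ensemble.*

*Proof.* We work in the $y$ variables, always on the indicated event. Fix $p>1$ with $p^2(1-c_0)<1$.

The measure $\mathbb G_N$ is uniformly log-concave with constant of order $N$. The function $\|L\|$ is $C\sqrt N$-Lipschitz and has bounded mean. Gaussian concentration [19, Sec. 4.4] gives

$$
\mathbb P(\|L\|>M)\le Ce^{-cM^2}. \tag{19}
$$

Let $X$ be the vector with entries $L^y_\alpha\big(\sqrt{2\beta/j}\,T_j(y/2)\big)$ for $j\le n$, where $T_j$ is the Chebyshev polynomial. If $J$ is small, the Chebyshev expansion of $k$ converges on $J^2$ with all derivatives. By (11), for every $\varepsilon>0$ there is $n$ such that, for large $N$,

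$$
p^2S_N(L)\le\tfrac12|X|^2+\varepsilon\|L\|^2+C\|L\| . \tag{20}
$$

*Moderate fields.* We use the change of variables of [20]. In group $\alpha$, substitute $y\mapsto y+\xi(y)/N_\alpha$. Here $\xi=\sum_{j\le n}\xi_jU_{j-1}(y/2)$, cut off outside $[-3,3]$, and $U_j$ is the Chebyshev polynomial of the second kind. Write $\xi[y,y']$ for the divided difference.

Suppose that $\|L\|\le M$ and $|\xi_j|\le C_nM$, with $1\le M\le\delta N$ and $\delta$ small. Taylor expansion shows that the logarithm of the ratio of densities, including the Jacobian, equals

$$
\beta L^y_\alpha\Big(\int\xi[\cdot,y']\,\sigma(dy')-\frac{y\,\xi}2\Big)-\frac\beta4\Big(\iint\xi[y,y']^2\,d\sigma\, d\sigma+\int\xi^2d\sigma\Big)+O_n\Big(M+\frac{M^3}N\Big).
$$

The two main terms are $-\beta\sum\xi_jL^y_\alpha(T_j(y/2))$ and $-\frac\beta4\sum j\xi_j^2$. Summed over the groups, they equal $\theta\cdot X-|\theta|^2/2$, where $\theta_j=-\xi_j\sqrt{\beta j/2}$.

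The ratio of densities has expectation one. Integrating this identity over $|\theta|\le C_nM$ gives

$$
\mathbb E\big[e^{|X|^2/2};\ \|L\|\le M\big]\le e^{C_n(M+\delta M^2)} .
$$

Combine this with (19), (20) and Hölder's inequality. The shell $M/2<\|L\|\le M$ contributes at most

$$
C\exp\Big(C_nM+(\varepsilon+C_n\delta)M^2-\frac c4\Big(1-\frac1p\Big)M^2\Big).
$$

Choose first $\varepsilon$, then $n$, then $\delta$. These bounds are then summable over dyadic $M\le\delta N$.

*Large fields.* The large deviation principle for Gaussian $\beta$-ensembles [19, Thm. 2.6.1] has speed $N^2$. Its rate function at $\nu=L/N$ is at least $\frac12\nu(A_0\nu)$. By (11), the limit of $pS_N/N^2$ is at most $\frac12p(1-c_0)\,\nu(A_0\nu)$. The energy $\nu(A_0\nu)$ has a positive minimum on the compact set of admissible $\nu$ with $\|\nu\|\ge\delta/2$. By Varadhan's lemma, the region $\|L\|\ge\delta N/2$ contributes at most $e^{-cN^2}$. ∎

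## References

1. J. Mateus, G. Téllez and F. van Wijland, *Dynamics of an outlier in the Gaussian Unitary Ensemble*, arXiv:2509.14424.
2. J. Baik, G. Ben Arous and S. Péché, Ann. Probab. **33**, 1643 (2005).
3. E. Brézin and S. Hikami, Phys. Rev. E **56**, 264 (1997); **57**, 4140 (1998).
4. A. Matytsin, Nucl. Phys. B **411**, 805 (1994); A. Guionnet and O. Zeitouni, J. Funct. Anal. **188**, 461 (2002); J. Huang and C. McSwiggen, *Asymptotics of generalized Bessel functions and weight multiplicities via large deviations of radial Dunkl processes*, Probab. Theory Relat. Fields (2024).
5. A. Guionnet and J. Novak, J. Funct. Anal. **268**, 2851 (2015).
6. A. Guionnet and M. Maïda, J. Funct. Anal. **222**, 435 (2005); A. Onatski, M. Moreira and M. Hallin, Ann. Statist. **41**, 1204 (2013); J. Baik and J. O. Lee, J. Stat. Phys. **165**, 185 (2016).
7. J. O. Lee, K. Schnelli, B. Stetler and H.-T. Yau, arXiv:1405.6634; L. Erdős and K. Schnelli, arXiv:1504.00650.
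8. B. Landon, P. Sosoe and H.-T. Yau, arXiv:1609.09011; J. Huang, S. Xu and Y. Xu, arXiv:2611.25364.
9. S. Israelsson, Stoch. Process. Appl. **93**, 25 (2001); M. Bender, Stoch. Process. Appl. **118**, 1022 (2008).
10. J. Huang and B. Landon, arXiv:1612.06306.
11. K. A. Muttalib, J. Phys. A **28**, L159 (1995); A. Borodin, Nucl. Phys. B **536**, 704 (1998).
12. M. Shcherbina, J. Math. Phys. **55**, 043504 (2014); F. Bekerman, A. Figalli and A. Guionnet, Commun. Math. Phys. **338**, 589 (2015).
13. E. Cépa and D. Lépingle, Probab. Theory Relat. Fields **107**, 429 (1997).
14. M. Rösler and M. Voit, Adv. Appl. Math. **21**, 575 (1998); N. Demni, C. R. Math. **347**, 1125 (2009).
15. P. Biane, Indiana Univ. Math. J. **46**, 705 (1997).
16. T. Claeys and D. Wang, Commun. Math. Phys. **328**, 1023 (2014).
17. L. Erdős and H.-T. Yau, J. Eur. Math. Soc. **17**, 1927 (2015); P. Bourgade, L. Erdős, H.-T. Yau and J. Yin, Commun. Pure Appl. Math. **69**, 1815 (2016).
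18. M. Arnaudon, A. Thalmaier and F.-Y. Wang, Bull. Sci. Math. **130**, 223 (2006).
19. G. Anderson, A. Guionnet and O. Zeitouni, *An Introduction to Random Matrices* (Cambridge University Press, 2010).
20. K. Johansson, Duke Math. J. **91**, 151 (1998).
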